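# When Continuous Queries Admit a Mixed-Integer Linear Reformulation in Robust Optimization Under Controllable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Under controllable uncertainty, an optimizer pays for queries that shrink cost intervals around hedging points. For unknown hedging points, Ley, Marx, Merkert, Niemann and Stiller reformulate this four-level problem as a single-level non-linear program. They assume budgeted uncertainty and a binary underlying problem that is solvable as a linear program. They obtain a mixed-integer linear program (MILP) only for binary queries.

We extend the reformulation to all uncertainty polytopes and all bounded mixed-integer linear underlying problems, and we study when its non-linearity can be removed. Suppose that the hedging points range over a box, the two ends of each interval move in a fixed ratio, and the query data are piecewise linear on a polytope. Then there is an exact MILP of polynomial size, even for continuous queries. For linear query data on a box, we bound the number of partial queries needed by a parameter of the hedging polytope that vanishes exactly for boxes.

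The box assumption is sharp. For Cartesian powers of any other fixed rational polytope, the threshold problem is $\exists\mathbb R$-complete and the optimal value can be irrational. The same holds if the hedging set is the budgeted uncertainty set itself. As part of the proof, we show that minimizing a sum of linear ratios over a polytope is $\exists\mathbb R$-hard.

**Keywords:** Multi-Level Optimization, Controllable Uncertainty, Robust Optimization, Single-Level Reformulation, Mixed-Integer Programming, Existential Theory of the Reals

# 1 Introduction

## 1.1 Motivation

A measurement or a contract often removes only part of the uncertainty about a cost. Ley et al. [LMMNS25] model this by continuous *queries*, which contract the interval of each uncertain cost towards a *hedging point*. In their problem with *unknown hedging points (UHP)*, the optimizer first chooses the queries and an adversary chooses the hedging points. Then the optimizer solves the underlying problem, and the adversary resolves the remaining uncertainty.

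Their main result [LMMNS25, Theorem 4.7] turns these four levels into one non-linear program (NLP). It requires budgeted uncertainty, a binary underlying problem that is solvable as a linear program (LP), and the existence of an optimal query. They linearize the NLP for binary queries only. Thus the continuous queries that distinguish the model remain beyond the reach of their MILP.

We strengthen the theorem in three steps.

1. **General instances.** A single-level reformulation of polynomial size exists for every uncertainty polytope, every hedging polytope and every bounded mixed-integer linear underlying problem (Theorem 3.2).

2. **Independent hedging points.** Suppose that the hedging set is a box, the lower and upper query outcomes are proportional, and the query data have a bounded mixed-integer linear description. Then UHP is equivalent to an MILP of polynomial size, also for continuous queries (Theorem 4.2). This covers the hedging set of [LMMNS25, Corollary 4.8]. The MILP also extends to known hedging points, without proportionality.

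3. **Coupled hedging points.** For linear query data on a box, we identify a *coupling number* $\rho(\mathcal B)$ of the hedging polytope $\mathcal B$. It is zero exactly for boxes, and at most $\rho(\mathcal B)$ partial queries are needed. If every hedging point is feasible for every query, an MILP with $2\rho(\mathcal B)$ additional bilinear equations suffices (Theorem 5.3). For powers of any fixed rational polytope other than a box, the threshold problem is $\exists\mathbb R$-complete, already under all assumptions of [LMMNS25, Theorem 4.7] (Theorem 5.7).

For linear query data and hedging sets that are powers of a fixed polytope, this decides exactly when the NLP can be replaced by an MILP (Corollary 5.8).

**Structure of the paper** After reviewing related work, we define the problem in Section 2. Section 3 contains the general reformulation. Sections 4 and 5 treat independent and coupled hedging points, respectively.

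## 1.2 Related work

**Decision-dependent information discovery** In decision-dependent information discovery (DDID), each parameter is observed either exactly or not at all [VGY22, PGDT22]. Omer, Poss and Rougier [OPR24] give an MILP for DDID. It is compact if the binary underlying problem has a compact LP formulation and the uncertainty set has a constant number of constraints besides bounds. Chen, German, Omer and Poss [CGOP26] prove that DDID with budgeted uncertainty is NP-complete. These works concern binary queries. Our results show that, unless $\mathrm{NP}=\exists\mathbb R$, membership in NP survives the passage to continuous queries for some hedging sets but not for others.

**$K$-adaptability** Under cost uncertainty, $n+1$ second-stage solutions suffice by a Carathéodory argument [HKW15, BK17]. Kurtz [Kur24] proves more general bounds of this kind and applies them to DDID. Section 3 uses the same idea. For binary queries and binary solutions, it essentially recovers the $K$-adaptability formulation of [VGY22] with $K=n+1$. Our main contributions are in Sections 4 and 5.

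**Decision-dependent uncertainty sets** Reformulations for decisions that shrink an uncertainty set are given in [NS18, AP24]. There, no adversary chooses the point towards which the set shrinks.

**Existential theory of the reals** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to solving polynomial equations and inequalities over the reals. It contains NP. We reduce from the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [AAM22]. Optimizing sums of linear ratios is known to be NP-hard [Mat96]. We are not aware of an earlier proof of $\exists\mathbb R$-hardness.

# 2 Controllable uncertainty with unknown hedging points

## 2.1 Formalization of the problem

We use the notation of [LMMNS25]. The componentwise product is $a\cdot b$. We write $a^+=\max\{a,0\}$ and $v(S)=\sum_{j\in S}v_j$. All input numbers are rational.

The underlying problem minimizes $f(u,y)=(c+d\cdot u)^\top y$ over $y\in Y\subseteq\mathbb R^n_{\ge0}$, where $c,d\ge0$. The scenario $u$ lies in
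$$\mathcal U=\{u\in[0,1]^n\mid Ru\le r\}.$$
This set is *budgeted* if $Ru\le r$ is the single inequality $\sum_e u_e\le\Gamma$. The hedging point $b$ lies in a polytope $\mathcal B=\{b\mid Hb\le h\}\subseteq[0,1]^n$.

A query $x\in X\subseteq\mathbb R^n_{\ge0}$ costs $q(x)$. Its effect is given by monotone outcome functions $\phi^\ell_e,\phi^u_e$ with values in $[0,1]$ that vanish at zero. The remaining uncertainty is
$$\mathcal U(x,b)=\{u\in\mathcal U\mid \phi_e^\ell(x_e)b_e\le u_e\le1-\phi^u_e(x_e)(1-b_e)\ \ \forall e\in[n]\}.$$
Let $\mathcal B(x)=\{b\in\mathcal B\mid\mathcal U(x,b)\ne\emptyset\}$. The problem is
$$F^*=\inf_{x\in X}\ q(x)+V(x),\qquad V(x)=\max_{b\in\mathcal B(x)}\ \min_{y\in Y}\ \max_{u\in\mathcal U(x,b)}f(u,y).\tag{UHP}$$

Under the standing assumption of [LMMNS25], we have $\mathcal B(x)=\mathcal B$. The hedging set of their Corollary 4.8 is $\mathcal B(x)$ for $\mathcal B=[0,1]^n$ and budgeted $\mathcal U$. As they do, we call two problems *equivalent* if their optimal values agree.

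## 2.2 Additional assumptions

**Definition 2.1** (Representable set)**.** *A set is* representable *if it is a projection of the points of an explicitly given rational polytope in which some specified coordinates are binary.*

By binary expansion, this includes all mixed-integer linear sets with given bounds.

**Assumption 2.2.** *The set $Y$ is nonempty and representable, and $\mathcal B(x)\neq\emptyset$ for all $x\in X$.*

The last condition holds if $\mathcal B\cap\mathcal U\neq\emptyset$, since $b\in\mathcal U$ implies $b\in\mathcal U(x,b)$.

We repeatedly use that the product of a binary variable and a bounded variable has an exact linear description [McC76].

**Observation 2.3.** *The set $\{(\lambda,\lambda y)\mid\lambda\in[0,1],\,y\in Y\}$ is representable, with a linear increase in size.*

*Proof.* Let $Y$ be described by the polytope $A(y,s,t)\le a$ with binary $s$. Use $A(y',s',t')\le\lambda a$ and the linearized products $s'=\lambda s$. For $\lambda>0$, division by $\lambda$ gives $y'\in\lambda Y$. For $\lambda=0$, boundedness of the polytope forces $y'=0$. □

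**Observation 2.4.** *The problem with a known hedging point $b$,*
$$\inf_{x\in X}\ q(x)+\max_{u\in\mathcal U(x,b)}\min_{y\in Y}f(u,y),\tag{KHP}$$
*is UHP with $\mathcal B=\{b\}$ and the representable feasible set $\operatorname{conv}(Y)$.*

*Proof.* Replace $Y$ by $\operatorname{conv}(Y)$ and apply the minimax theorem. By Carathéodory's theorem, $\operatorname{conv}(Y)$ consists of the sums of $n+1$ points $y^k\in\lambda_kY$ with $\lambda\ge0$ and $\sum_k\lambda_k=1$. Now use Observation 2.3. □

# 3 Single-level reformulation for general instances

We first dualize the innermost level and exchange the two middle levels. Then we describe the resulting convex hull with $n+1$ blocks. Let
$$D=\{z=(y,\theta,\alpha,\beta)\mid y\in Y,\ \ \theta,\alpha,\beta\ge0,\ \ R^\top\theta+\beta-\alpha=d\cdot y\}$$
and
$$L(x,b,z)=c^\top y+r^\top\theta+\sum_e(1-\phi^u_e(x_e))\beta_e+\sum_eb_e\big(\phi^u_e(x_e)\beta_e-\phi^\ell_e(x_e)\alpha_e\big).$$

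The set $D$ is a finite union of pointed polyhedra, one for each feasible assignment of the binary variables describing $Y$. They all have the recession cone
$$C=\{(0,\theta,\alpha,\beta)\ge0\mid R^\top\theta+\beta=\alpha\}.$$
Hence $\operatorname{conv}(D)$ is a polyhedron, namely the convex hull of their vertices plus $C$.

**Lemma 3.1.** *For every $x\in X$,*
$$V(x)=\min_{z\in\operatorname{conv}(D)}\ \max_{b\in\mathcal B}L(x,b,z).$$

*Proof.* Fix $b$ and $y$. The dual of $\max_{u\in\mathcal U(x,b)}f(u,y)$ minimizes $L$ over all $(\theta,\alpha,\beta)$ with $z\in D$. This dual is feasible. Therefore $\inf_{z\in D}L(x,b,z)$ equals $\min_y\max_uf(u,y)$ if $b\in\mathcal B(x)$, and $-\infty$ otherwise.

As $L$ is linear in $z$, we may replace $D$ by its convex hull. As $L$ is affine in $b$ and $\mathcal B$ is compact and convex, we may exchange maximum and infimum [Sio58]. The resulting problem is an LP with finite value, so its minimum is attained. □

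Let $Z$ be the set of sums $z=\sum_{k\in[n+1]}(y^k,\theta^k,\alpha^k,\beta^k)$ for which there is $\lambda\ge0$ with $\sum_k\lambda_k=1$ and
$$y^k\in\lambda_kY,\qquad R^\top\theta^k+\beta^k-\alpha^k=d\cdot y^k,\qquad\theta^k,\alpha^k,\beta^k\ge0\qquad\forall k.$$
By Observation 2.3, $Z$ has a mixed-integer linear description of polynomial size. This description does not involve $x$.

**Theorem 3.2** (Single-level NLP)**.** *For every fixed $x\in X$, the following program attains its minimum, which equals $q(x)+V(x)$. In particular, with $x$ as a variable it is equivalent to UHP.*
$$\begin{aligned}\min\quad&q(x)+c^\top y+r^\top\theta+\sum_e(1-\phi^u_e(x_e))\beta_e+h^\top\pi\\ \text{s.t.}\quad&(H^\top\pi)_e=\phi^u_e(x_e)\beta_e-\phi^\ell_e(x_e)\alpha_e\qquad\forall e\in[n]\\&\pi\ge0,\quad(y,\theta,\alpha,\beta)\in Z,\quad x\in X.\end{aligned}\tag{1}$$

*Proof.* The variables $\pi$ dualize the maximization over $b$. So it suffices to show that $Z$ can replace $\operatorname{conv}(D)$ in Lemma 3.1.

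A block with $\lambda_k>0$ lies in $\lambda_kD$, and a block with $\lambda_k=0$ lies in $C$. Hence $Z\subseteq\operatorname{conv}(D)$.

Conversely, write a minimizer in Lemma 3.1 as $\sum_j\lambda^*_jz^j$ with $z^j\in D$, and write $L(x,b,z^j)=\ell_j+b^\top g^j$. Minimize $\sum_j\lambda_j\ell_j$ subject to
$$\lambda\ge0,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_jg^j=\sum_j\lambda^*_jg^j.$$
A basic optimal solution has at most $n+1$ positive entries. It gives a point of $Z$ at which $L$ is no larger for any $b$. □

In the setting of [LMMNS25, Theorem 4.7], the binary variables in $Z$ are unnecessary. This follows from the threshold argument of Bertsimas and Sim [BS03], which we record in the form needed later.

**Lemma 3.3.** *Let $Y\subseteq\{0,1\}^n$, let $\mathcal U$ be budgeted, and set $d_{n+1}=0$. Then $z\in\operatorname{conv}(D)$ if and only if $\alpha_e=\theta+\beta_e-d_ey_e$ for all $e$ and*
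$$y=\sum_{k\in[n+1]}y^k,\qquad\theta\ge\sum_{k\in[n+1]}\lambda_kd_k,\qquad\beta_e\ge\sum_{k\in[n+1]}(d_e-d_k)^+y^k_e\quad\forall e$$
*for some $\lambda\ge0$ with $\sum_k\lambda_k=1$ and some $y^k\in\lambda_k\operatorname{conv}(Y)$.*

*Proof.* Fix $y\in Y$ and eliminate $\alpha$. The remaining constraints are $\theta\ge0$ and $\beta_e\ge(d_e-\theta)^+y_e$. These bounds are affine in $\theta$ between consecutive values $d_k$, and they vanish above the largest one.

The feasible pairs $(\theta,\beta)$ are therefore the convex combinations of the points with $\theta=d_k$ and $\beta_e=(d_e-d_k)^+y_e$, increased by arbitrary nonnegative vectors. Take the convex hull over $y$ and group the points by $k$. □

# 4 Optimization with independent hedging points

Program (1) is non-linear because the adversary's choice of $b$ interacts with the query. We show that, for boxes and proportional outcomes, the worst-case $b$ for a given $z$ does not depend on the query. This leads to an exact linearization.

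**Assumption 4.1.**

*(a) $\mathcal B=\prod_e[b_e^-,b_e^+]$ is a box.*

*(b) For every $e$, either $b_e^-=b_e^+$, or $\phi^\ell_e=\chi_e\phi^u_e$ for a given rational $\chi_e\ge0$.*

*(c) The set $T=\{(x,\phi^\ell(x),\phi^u(x),q(x))\mid x\in X\}$ is representable.*

Part (c) holds, for example, if $X$ is a polytope, the query cost is a sum of univariate functions, and all these functions and the outcomes are continuous and piecewise linear. The vertices of $X$ need not be integral.

## 4.1 Single-level MILP for continuous queries

**Theorem 4.2** (Single-level MILP)**.** *Under Assumption 4.1, an optimal query exists. One can construct in polynomial time an MILP that is equivalent to UHP and whose optimal solutions contain optimal queries. The same holds for KHP under Assumption 4.1(c) alone.*

*Proof.* We first separate the constraints on $x$ from those on $z$. Introduce variables $\gamma^\ell_e,\gamma^u_e$. If $b_e^-=b_e^+=b_e$, impose
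$$\gamma_e^\ell=-b_e\alpha_e,\qquad\gamma^u_e=(b_e-1)\beta_e.$$
Otherwise impose
$$\gamma^\ell_e=0,\qquad\gamma^u_e\ge(b_e-1)\beta_e-\chi_eb_e\alpha_e\quad\text{for both }b_e\in\{b_e^-,b_e^+\}.$$
Let $Z'$ be the set of pairs $(z,\gamma)$ with $z\in Z$ that satisfy these constraints, and write $\phi=(\phi^\ell,\phi^u)$. Since $\phi\ge0$, Theorem 3.2 shows that $q(x)+V(x)$ is the minimum of
$$q(x)+c^\top y+r^\top\theta+\mathbf 1^\top\beta+\phi(x)^\top\gamma\tag{2}$$
over $Z'$. The set $Z'$ does not depend on $x$.

Next, we bound the variables. Fix $x$ and the binary variables in the description of $Z'$. If the remaining LP is feasible, it is bounded below and attains its optimum on a minimal face. By Cramer's rule, this face contains a point with all entries at most $M$ in absolute value. Here $M$ has polynomial encoding length and does not depend on $x$ or on the binary variables. We may therefore add these bounds. Then (2) is a continuous function on a compact set in the variables of $T$ and $Z'$, so an optimal query exists.

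Finally, we linearize $\phi^\top\gamma$. For fixed $(z,\gamma)$, the objective is linear on $T$. As usual in disjoint bilinear programming [Kon76], some optimal solution therefore uses a vertex of one of the polytopes describing $T$. After enlarging $M$, Cramer's rule gives $\phi=p/N$ at each such vertex, with integers $1\le N\le M$ and $0\le p_i\le M$.

Introduce $N$ and $p$ through their binary digits, together with a variable $t\in[-2nM,2nM]$. Add the constraints
$$N\ge1,\qquad N\phi_i=p_i\quad\forall i\in[2n],\qquad Nt=\sum_ip_i\gamma_i.$$
Each product is a weighted sum of products of a binary and a bounded variable, so it can be linearized exactly. The constraints force $t=\phi^\top\gamma$ and retain an optimal solution. Replacing $\phi^\top\gamma$ by $t$ in (2) gives the MILP.

The claim for KHP follows from Observation 2.4. □

For linear outcomes, the same separation has a structural consequence.

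**Corollary 4.3.** *Let $\mathcal B$ be a box, let $X\subseteq[0,1]^n$ be a polytope, and let $\phi^\ell_e(x_e)=\phi_e^u(x_e)=x_e$. Then $V$ is concave on $X$. If $q$ is concave, some vertex of $X$ is an optimal query.*

*Proof.* For fixed $z$,
$$\max_{b\in\mathcal B}L(x,b,z)=c^\top y+r^\top\theta+\sum_e\Big((1-x_e)\beta_e+x_e\max_{b_e\in\{b^-_e,b_e^+\}}b_e(\beta_e-\alpha_e)\Big)\tag{3}$$
is affine in $x$. By Lemma 3.1, $V$ is a minimum of affine functions. □

Thus, for linear costs and integral $X$, partial queries bring no benefit. A related failure of diminishing returns to information is known in Bayesian decision theory [RS84].

In the setting of [LMMNS25, Corollary 4.8] with linear query data, we obtain an MILP with only $n$ binary variables and no large constants. For binary queries, formulations of this type are due to [OPR24]. The new point is exactness for continuous queries.

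**Corollary 4.4.** *In Corollary 4.3, let $X$ have binary vertices, $q(x)=q^\top x$ and $\mathcal B=[0,1]^n$. Let $\mathcal U$ be budgeted, and let $Y\subseteq\{0,1\}^n$ satisfy $\operatorname{conv}(Y)=\{y\ge0\mid Ay=a\}$. With $d_{n+1}=0$ and $k$ ranging over $[n+1]$, UHP is equivalent to*
$$\begin{aligned}\min\quad&q^\top x+c^\top y+\Gamma\theta+\sum_et_e\\\text{s.t.}\quad&y=\sum_ky^k,\qquad\sum_k\lambda_k=1,\qquad\theta\ge\sum_k\lambda_kd_k\\&Ay^k=\lambda_ka&&\forall k\\&t_e\ge d_ey_e-\theta,\qquad t_e\ge\sum_k(d_e-d_k)^+y^k_e-d_ex_e&&\forall e\\&y^k,\lambda,t\ge0,\qquad x\in X\cap\{0,1\}^n.\end{aligned}$$

*Proof.* By Corollary 4.3, we may take $x$ binary. The $e$-th summand in (3) is then $\beta_e$ if $x_e=0$, and $(d_ey_e-\theta)^+$ if $x_e=1$. By Lemma 3.3, we may take $\beta_e=\sum_k(d_e-d_k)^+y^k_e$. Since $(d_ey_e-\theta)^+\le\beta_e\le d_e$, the least feasible $t_e$ equals the summand in both cases. □

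## 4.2 Necessity of the assumptions

A rational MILP with a finite optimal value has a rational optimal value. The next example therefore shows that neither (a) nor (b) can be dropped from Assumption 4.1.

**Example 4.5.** Let $c=0$, $d=(1,1)$ and $Y=\{(1,0),(0,1)\}$, with budgeted uncertainty.

(a) Let $\Gamma=2$, $\mathcal B=\{b\ge0\mid b_1+b_2\le1\}$ and $X=[0,1]^2$. Let $\phi^\ell_e=\phi^u_e$ be the identity and $q(x)=x_1/2$. The free query $x_2=1$ is optimal. With $t=x_1$, we get
$$V=\max_{b_1}\min\{1-t+tb_1,\ 1-b_1\}=\frac1{1+t}.$$

(b) Let $\Gamma=1$, $\mathcal B=[0,1]^2$ and $X=[0,2]\times\{0\}$. Let $\phi^u_1(x_1)=\min\{x_1,1\}$, $\phi_1^\ell(x_1)=(x_1-1)^+$ and $q(x)=(x_1-1)^+/2$. The first unit is free, so we may take $x_1=1+t$ with $t\in[0,1]$. Then
$$V=\max_{b_1}\min\{b_1,\ 1-tb_1\}=\frac1{1+t}.$$

In both cases, $F^*=\min_{t\in[0,1]}\big(t/2+1/(1+t)\big)=\sqrt2-1/2$.

# 5 Robustness against coupled hedging points

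We now allow arbitrary hedging polytopes and consider the simplest continuous queries. An instance is *linear* if
$$X=\prod_e[0,\bar x_e]\subseteq[0,1]^n,\qquad\phi_e^\ell(x_e)=\phi^u_e(x_e)=x_e,\qquad q(x)=q^\top x\ \text{ with }q\ge0.$$
An entry $x_e$ is *partial* if $0<x_e<\bar x_e$. The *threshold problem* asks whether some $x\in X$ satisfies $q(x)+V(x)\le F_0$ for a given rational $F_0$.

We first bound the non-linearity that is needed. Then we prove that it cannot be removed.

## 5.1 Bounds on the number of partial queries

For $w\in\mathbb R^n$, let $\psi_{\mathcal B}(w)=\max_{b\in\mathcal B}w^\top b$, and let $\mathcal B^w$ be the face of maximizers.

**Definition 5.1** (Coupling number)**.** *A pair $(I,w)$ with $I\subseteq[n]$ is a* coupling *of $\mathcal B$ if $w_e\ne0$ for all $e\in I$ and the projection of $\mathcal B^w$ onto $\mathbb R^I$ is full-dimensional. The* coupling number *$\rho(\mathcal B)$ is the largest size $|I|$ of a coupling.*

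**Observation 5.2.**

*(a) $\rho(\mathcal B)=0$ if and only if $\mathcal B$ is a box.*

*(b) If a rational polytope is not a box, its $m$-th Cartesian power has a rational coupling of size $m$.*

*(c) For even $n$, the pair $([n/2],\mathbf 1)$ is a coupling of $\{b\in[0,1]^n\mid\sum_eb_e\le n/2\}$.*

*Proof.* (a) For a box, $w_e\ne0$ fixes $b_e$ on $\mathcal B^w$.

Conversely, let $\rho(\mathcal B)=0$. For $w_e>0$, the coordinate $b_e$ has a single value on $\mathcal B^w$. This value is locally constant in $w$, because $\mathcal B^{w'}\subseteq\mathcal B^w$ for $w'$ close to $w$. So it is constant on the half-space $w_e>0$. Evaluating at the $e$-th unit vector shows that it equals $\max_{b\in\mathcal B}b_e$. Likewise, it equals the minimum for $w_e<0$. Taking $w\in\{-1,1\}^n$ shows that $\mathcal B$ contains all corners of its bounding box.

(b) By (a), there is a coupling of size one. Its vector can be chosen rational, since the normal cones are rational. Repeat it in each factor.

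(c) Any values on the first half extend to a point of the face by setting $b_{e+n/2}=1-b_e$. □

**Theorem 5.3.** *The following hold for linear instances.*

*(a) For every query, there is a query of no larger objective value with at most $\rho(\mathcal B)$ partial entries.*

*(b) Let $\mathcal B(x)=\mathcal B$ for all $x\in X$. Given an integer $\rho$ with $\rho(\mathcal B)\le\rho\le n$, one can construct in polynomial time an equivalent program that is mixed-integer linear except for $2\rho$ bilinear equations.*

*(c) For every constant $\rho$, the threshold problem for instances with $\rho(\mathcal B)\le\rho$ is in NP.*

*Proof.* (a) Let $z$ be a minimizer in Lemma 3.1 for the given query, and put $a=\beta-\alpha$. The function
$$G(x)=q^\top x+\max_{b\in\mathcal B}L(x,b,z)$$
is the sum of an affine function and $\psi_{\mathcal B}(x\cdot a)$. It bounds $q+V$ from above, with equality at the given query. Its minimizers on $X$ form a polytope. Let $x'$ be a vertex of this polytope. Then $G$ is not affine on any nontrivial segment in $X$ with midpoint $x'$.

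Let $I$ be the set of partial entries of $x'$, and let $w=x'\cdot a$. We show that $(I,w)$ is a coupling. If $a_e=0$ for some $e\in I$, then $G$ is affine in $x_e$, a contradiction. So $w_e\ne0$ on $I$.

If the projection of $\mathcal B^w$ is not full-dimensional, there is $v\ne0$ supported on $I$ such that $v^\top b$ is constant on $\mathcal B^w$. For small $|\delta|$, the maximizers of $(w+\delta v)^\top b$ lie in $\mathcal B^w$. Hence $\psi_{\mathcal B}(w+\delta v)$ is affine in $\delta$. So $G$ is affine near $x'$ in the direction $(v_e/a_e)_{e\in I}$, again a contradiction.

(b) As $\mathcal U(x,b)$ is nonempty, $L(x,b,\cdot)$ is nonnegative on $C$. In the proof of Theorem 3.2, we may therefore take the points $z^j$ to be vertices of the polyhedra forming $D$. Thus we may add bounds $\alpha_e,\beta_e\le M$ of polynomial encoding length to (1).

Introduce binary variables $s_e,s_{ej}$ and variables $t_j\in[0,1]$ for $j\in[\rho]$, with
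$$s_e+\sum_js_{ej}\le1,\qquad\sum_es_{ej}\le1,\qquad x_e=\bar x_es_e+\sum_js_{ej}t_j\le\bar x_e.$$
These constraints describe the queries with at most $\rho$ partial entries, which suffice by (a). We have
$$x_e\beta_e=\bar x_es_e\beta_e+\sum_js_{ej}P_j,\qquad\text{where }P_j=t_j\Big(\sum_{e'}s_{e'j}\beta_{e'}\Big),$$
and similarly for $x_e\alpha_e$. Apart from the $2\rho$ equations that define the $P_j$ and their counterparts for $\alpha$, every product has a binary factor and can be linearized.

(c) Guess a set $I$ of at most $\rho$ partial entries, the bounds taken by the other entries, and the binary variables of (1). What remains, including the threshold inequality, is a linear system whose coefficients are affine in $x_I$. Put it in standard form, and guess the rows and columns of the nonsingular submatrix of a basic feasible solution.

By Cramer's rule, nonsingularity and feasibility become polynomial conditions on $x_I$. They have polynomial degree and can be computed in polynomial time, as $|I|$ is bounded. Solvability of such conditions in a fixed number of real variables is decidable in polynomial time [Ren92]. □

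## 5.2 Sums of reciprocals

Example 4.5 shows that partial queries generate reciprocals. We now prove that sums of reciprocals can express arbitrary polynomial systems. Consider
$$\min\Big\{\sum_{j\in[k]}\frac{\kappa_j}{1+\xi_j}\ \Big|\ \xi\ge0,\ \ \xi(S_i)=t_i\ \ \forall i\in[m]\Big\},\tag{SR}$$
where $\kappa_j\in\mathbb Q$, $S_i\subseteq[k]$ and $t_i\in\mathbb Q_{>0}$. We require that the system is feasible and that the indices come in pairs $\{j,\bar\jmath\}$, with $\xi_j+\xi_{\bar\jmath}=1$ among the equations. In particular, $\xi([k])=k/2$.

The key is a nonnegative sum of reciprocals that vanishes exactly on a parabola.

**Lemma 5.4.** *Let $(a_1,a_2,a_3,a_4)=(1,-3,3,-1)$ and*
$$Q(s,t)=\sum_{i,j\in[4]}\frac{a_ia_j(i-2j)^3}{2ij+(i+2j)s+t}.$$
*There is a rational $\varepsilon_0\in(0,1/2]$ such that $Q\ge0$ on $[0,\varepsilon_0]^2$, with equality exactly if $t=s^2$.*

*Proof.* Put $\Delta=t-s^2$. For fixed $i,j$, let $\delta=i-2j$, $g=1/(s+2j)$ and $g'=1/(s+i)$. Then $\delta gg'=g-g'$, and the denominator equals $(1+\Delta gg')/(gg')$. Hence
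$$\frac{\delta^3gg'}{1+\Delta gg'}=\delta^2(g-g')-\Delta\big(\delta g^2+\delta g'^2-2g+2g'\big)+\Delta^2\frac{(g-g')^3}{1+\Delta gg'}.$$

Note that $g$ depends only on $j$, and $g'$ only on $i$. So each summand in the first two terms is a polynomial of degree at most two in $i$ or in $j$. The weights $a$ form a third difference and annihilate such polynomials. Therefore
$$Q(s,t)=(t-s^2)^2\sum_{i,j}a_ia_j\frac{(g-g')^3}{1+\Delta gg'}.$$

The last sum is continuous near the origin. With $A_1=\sum_ia_i/i=1/4$ and $A_2=\sum_ia_i/i^2=25/48$, its value at the origin is
$$\sum_{i,j}a_ia_j\Big(\frac1{2j}-\frac1i\Big)^3=\Big(\frac32-\frac34\Big)A_1A_2=\frac{25}{256}>0.$$
It is thus positive in a neighborhood of the origin. □

**Theorem 5.5.** *It is $\exists\mathbb R$-complete to decide whether the optimal value of (SR) is at most zero.*

*Proof.* Membership follows by introducing a variable for each reciprocal.

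For hardness, we use ETR-INV [AAM22, Theorem 7]: it is $\exists\mathbb R$-complete to decide whether equations of the forms $\zeta=1$, $\zeta+\zeta'=\zeta''$ and $\zeta\zeta'=1$ have a common solution with all variables in $[1/2,2]$.

Use $2\zeta\zeta'=(\zeta+\zeta')^2-\zeta^2-\zeta'^2$, and introduce slack variables for the bounds. This gives an equivalent system of linear equations and squaring constraints $\zeta'=\zeta^2$, with all variables in $[0,16]$.

Fix an integer constant $N\ge16/\varepsilon_0$. Drop each squaring constraint and instead add $Q(s,t)$ to the objective, where $s=\zeta/N$ and $t=\zeta'/N^2$. By Lemma 5.4, the objective is nonnegative, and it vanishes exactly if all squaring constraints hold. For each summand of $Q$, introduce the variable
$$\xi=\frac{(i+2j)s+t}{2ij}\in[0,1].$$
The summand is then a constant multiple of $1/(1+\xi)$. If the linear system is infeasible, output a fixed no-instance.

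It remains to reach the form (SR). Scale all variables to $[0,1]$, and give each variable $\xi$ a partner $\bar\xi$ with $\xi+\bar\xi=1$. After clearing denominators, all coefficients are integers bounded by an absolute constant. Remove negative coefficients by substituting $-\xi=\bar\xi-1$. Replace each multiple of a variable by a sum of fresh copies. A copy $\xi'$ of $\xi$ is enforced by $\xi'+\bar\xi=1$ and gets its own partner. By feasibility, all right-hand sides are nonnegative. If one is zero, add a fresh pair to that equation and raise its right-hand side to one. □

## 5.3 Hardness of UHP

Next, we embed (SR) into UHP, using any sufficiently large coupling.

**Lemma 5.6.** *Consider an instance of (SR) with optimal value $\mathrm{OPT}$, a rational polytope $\mathcal B_0\subseteq[0,1]^{n_0}$, and a rational coupling $(I,w)$ of $\mathcal B_0$ with $|I|=2k+m$. One can construct in polynomial time a linear instance of UHP and rationals $K$ and $\eta>0$ with*
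$$F^*=K+\eta\,\mathrm{OPT}.$$
*The uncertainty set is budgeted, $Y$ is an explicit list of binary vectors, and an optimal query exists. The hedging set may be any polytope in the unit cube whose projection onto the first $n_0$ coordinates is $\mathcal B_0$.*

*Proof.* The optimizer will encode $\xi$ by a distribution over $Y$. Some elements of $I$ penalize violated equations, and the others produce the reciprocals.

**Parameters.** By linear programming, find $|I|+1$ affinely independent points in the projection of $\mathcal B_0^w$ onto $\mathbb R^I$. Let $p$ be their barycenter, and compute a rational $\varepsilon>0$ such that $p+[-\varepsilon,\varepsilon]^I$ lies in their convex hull. Then $\varepsilon\le p_e\le1-\varepsilon$.

Set $\sigma=\varepsilon/(2k)$, and scale $w$ by a positive factor so that $\|w\|_\infty\le\sigma$. Split $I$ into $I_1=\{e_1,\dots,e_k\}$ and a set $I_2$ of size $k+m$. For $e=e_j$, put
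$$\tau_j=\begin{cases}1-p_e+\sigma&\text{if }w_e>0,\\1-p_e-2\sigma&\text{if }w_e<0,\end{cases}\qquad\sigma_e=\frac{\operatorname{sign}(w_e)\,\sigma}{1-p_e}.$$
Number $I_1$ so that $\tau_1\le\dots\le\tau_k$. We have $0<\tau_j\le1-\sigma k/2$. Finally, let
$$W=2(2k+1)^2(2k+1)!,\qquad\eta=\frac{\varepsilon^2}{W\big(1+\sum_j|\kappa_j/w_{e_j}|\big)},\qquad\nu_{e_j}=\frac{\eta\kappa_j\sigma_{e_j}}{w_{e_j}}.$$
Note that $|\nu_e|\le\varepsilon\le p_e$.

**The instance.** Let $J=\{0,1,\dots,2k\}$. For probability vectors $\mu$ on $J$, consider the equations
$$\mu(S_i)=\sigma t_i\quad\forall i\in[m],\qquad\mu(\{k+1,\dots,k+j\})=\tau_j\quad\forall j\in[k].\tag{4}$$
Their solutions correspond bijectively to the feasible points of (SR), via $\mu_j=\sigma\xi_j$ for $j\in[k]$. Indeed, (4) fixes nonnegative values for $\mu_{k+1},\dots,\mu_{2k}$, and $\mu_0=1-\tau_k-\sigma k/2\ge0$. Assign one equation of (4) to each element of $I_2$.

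Each element $e$ gets a set $J_e\subseteq J$. We define $Y=\{y^j\mid j\in J\}$ by $y^j_e=1$ if $j\in J_e$, and $y^j_e=0$ otherwise. For $e=e_j\in I_1$, let $j'=j$ if $w_e>0$, and $j'=\bar\jmath$ otherwise. The data are as follows.

| element $e$ | $J_e$ | $d_e$ | $q_e$ | $\bar x_e$ |
|---|---|---|---|---|
| $e_j\in I_1$ | $\{j',k+1,\dots,k+j\}$ | $1/(1-p_e)$ | $p_e+\nu_e$ | $1$ |
| $e\in I_2$ with equation $\mu(S)=t$ | $S$ | $(1+w_e)/t$ | $0$ | $1$ |
| $e\in[n_0]\setminus I$ | $J$ | $1+w_e$ | $0$ | $1$ |
| $n_0$ absorbing elements | $J$ | $1$ | $0$ | $0$ |
| an indicator for each $j\in J$ | $\{j\}$ | $0$ | $0$ | $0$ |

The indicator of $j$ has a nominal cost $\hat c_j$, chosen below. All other nominal costs are zero. The budget is $\Gamma=n_0$. Elements outside $[n_0]$ cannot be queried, so their hedging coordinates are irrelevant. Every $\mathcal U(x,b)$ is nonempty.

**The objective.** Adding the nonnegative term $\Gamma-\sum_eu_e$ to the objective shows
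$$\max_{u\in\mathcal U(x,b)}f(u,y)\le c^\top y+\Gamma+\sum_{e\in[n_0]}\Big((1-x_e)(d_ey_e-1)^++x_eb_e(d_ey_e-1)\Big).\tag{5}$$
Equality holds, because the elements of $[n_0]$ use at most the whole budget and the absorbing elements can take the rest.

For a probability vector $\mu$, write $a_e=d_e\mu(J_e)-1$ and $g_e=(d_e-1)^+\mu(J_e)$. By the minimax theorem, $q(x)+V(x)=\min_\mu\max_{b\in\mathcal B_0}\Lambda(x,b,\mu)$, where
$$\Lambda(x,b,\mu)=q^\top x+\Gamma+\hat c^\top\mu+\sum_{e\in[n_0]}\big((1-x_e)g_e+x_eb_ea_e\big).$$
Since $g_e\ge a_e^+\ge b_ea_e$, we may fix the free queries $x_e=1$ for $e\in[n_0]\setminus I_1$. The construction gives the following identities.

- For $e\in[n_0]\setminus I$, we have $a_e=w_e$.
- For $e\in I_2$, we have $a_e-w_e=d_e(\mu(S)-t)$, where $d_e\ge1/2$.
- For $e=e_j\in I_1$, we have $g_e=p_e(a_e+1)$. If $\mu$ solves (4), then $a_e=\sigma_e(1+\xi_j)$, and therefore
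$$0<\frac{w_e}{a_e}\le1,\qquad\frac{\nu_ew_e}{a_e}=\frac{\eta\kappa_j}{1+\xi_j}.\tag{6}$$

Choose $\hat c\ge0$ so that
$$\Gamma+\hat c^\top\mu+\sum_{e\in I_2}p_e(a_e-w_e)+\sum_{e\in I_1}(g_e-p_ew_e)$$
has a constant value $K_0$ on the simplex. This is possible because the other terms are affine in $\mu$. With $v_e=b_e-p_e$, we obtain
$$\Lambda=K_0+w^\top b+\sum_{e\in I_2}(a_e-w_e)v_e+\sum_{e\in I_1}\big(x_e(\nu_e+a_ev_e)-w_ev_e\big).\tag{7}$$
Set $K=K_0+\psi_{\mathcal B_0}(w)$.

**Upper bound.** Let $\mu$ correspond to an optimal $\xi$, and choose $x_e=w_e/a_e$ on $I_1$. By (6) and (7),
$$\Lambda(x,b,\mu)=K_0+w^\top b+\eta\,\mathrm{OPT}\qquad\forall b\in[0,1]^{n_0}.\tag{8}$$
Hence $q(x)+V(x)\le K+\eta\,\mathrm{OPT}$.

**Lower bound.** Take any $x$ and $\mu$, and let $\Delta=\max_{e\in I_2}|a_e-w_e|$. Then $\mu$ violates each equation of (4) by at most $2\Delta$.

We use the sensitivity theorem [CGST86, Theorem 5]. Let $A$ be an integral matrix with $N$ columns whose subdeterminants are at most $\Delta_A$ in absolute value. If $A\mu\le t$ and the system $A\mu^*\le t^*$ is feasible, then the latter has a solution with $\|\mu-\mu^*\|_\infty\le N\Delta_A\|t-t^*\|_\infty$.

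Here $N=2k+1$ and $\Delta_A\le N!$. So some probability vector $\mu^*$ solves (4) and satisfies $\|\mu-\mu^*\|_1\le W\Delta$. Let $\xi^*$ and $a^*$ be its associated values. Choose $b\in\mathcal B_0^w$ with
$$v_e=\varepsilon\operatorname{sign}(a_e-w_e)\quad(e\in I_2),\qquad v_e=-\nu_e/a_e^*\quad(e\in I_1).$$
Such a point exists, since $\sum_{e\in I_1}|v_e|\le\eta\sum_j|\kappa_j/w_{e_j}|\le\varepsilon^2/W\le\varepsilon$.

The first sum in (7) is at least $\varepsilon\Delta$. For $e\in I_1$, we have $|a_e-a_e^*|\le W\Delta/\varepsilon$, because $d_e\le1/\varepsilon$. Consequently,
$$\sum_{e\in I_1}x_e(\nu_e+a_ev_e)=\sum_{e\in I_1}x_e(a_e-a_e^*)v_e\ge-\frac{W\Delta}{\varepsilon}\cdot\frac{\varepsilon^2}{W}=-\varepsilon\Delta.$$
Finally, (6) gives
$$-\sum_{e\in I_1}w_ev_e=\eta\sum_j\frac{\kappa_j}{1+\xi^*_j}\ge\eta\,\mathrm{OPT}.$$
Thus $\Lambda\ge K+\eta\,\mathrm{OPT}$. □

The indicators give an explicit linear description of $\operatorname{conv}(Y)$: they are nonnegative and sum to one, and $y_e$ is the sum of the indicators of $J_e$. So the constructed instances satisfy all assumptions of [LMMNS25, Theorem 4.7].

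**Theorem 5.7.** *The threshold problem for linear instances is in $\exists\mathbb R$. It is $\exists\mathbb R$-complete for budgeted $\mathcal U$ and binary $Y$ with an explicit description of $\operatorname{conv}(Y)$ in each of the following cases:*

*(a) $\mathcal B$ is a Cartesian power of a fixed rational polytope that is not a box.*

*(b) $\mathcal B=\mathcal U$.*

*In each case, there are instances with irrational optimal value.*

*Proof.* Membership follows from Theorem 3.2, since binary variables can be described by quadratic equations.

(a) Apply Theorem 5.5 and Lemma 5.6 with the coupling of Observation 5.2(b). If necessary, pad the instance with elements having $y_e=c_e=d_e=\bar x_e=0$, so that the hedging set can be a power of the fixed polytope.

(b) Apply Lemma 5.6 with $n_0=2(2k+m)$ and the coupling of Observation 5.2(c). After scaling, $w=\omega\mathbf 1$ for some $\omega>0$, and $K=K_0+\omega n_0/2$. We may take the hedging set to be budgeted with budget $n_0/2$, while $\mathcal U$ has budget $n_0$. It remains to make the two budgets equal.

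Add two groups of $n_0$ elements each. Every solution must contain all of one group and none of the other, so $\operatorname{conv}(Y)$ is multiplied by a segment. The new elements have $c_e=q_e=0$, $\bar x_e=1/2$ and $d_e=\hat d:=2+4\omega$. Set both budgets to $5n_0/2$. We claim that the optimal value increases by exactly $n_0\hat d$.

For the lower bound, the adversary follows an optimal strategy of the old instance on the old elements. On the new elements it chooses $b_e=1$. It then sets $u_e=1$ on the selected group and $u_e=x_e\le1/2$ on the other group. The additional use of the two budgets is $2n_0$ and at most $3n_0/2$, respectively. So this strategy is feasible, and it gains $n_0\hat d$.

For the upper bound, use the query and the distribution in (8). Set $x_e=1/2$ on the new elements, and select each group with probability $1/2$. Inequality (5) remains valid with the new budget and with summands for the new elements. In expectation, each new summand is
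$$\frac{\hat d-1}{4}+\frac{b_e}{2}\Big(\frac{\hat d}2-1\Big)=\frac{\hat d-1}4+\omega b_e.$$
For every hedging point, the best solution is no worse than this expectation. So the objective value is at most
$$K_0+\eta\,\mathrm{OPT}+\frac{3n_0}2+\frac{n_0(\hat d-1)}{2}+\frac{5\omega n_0}2=K+\eta\,\mathrm{OPT}+n_0\hat d.$$
This proves the claim.

For irrationality, apply either construction to (SR) with $\kappa=(1,2)$ and the single equation $\xi_1+\xi_2=1$. Its optimal value is $(1+\sqrt2)^2/3$. □

**Corollary 5.8** (Dichotomy)**.** *Fix a nonempty rational polytope $\mathcal B_*$ in a unit cube, and consider the linear instances whose hedging set is a Cartesian power of $\mathcal B_*$.*

*(a) If $\mathcal B_*$ is a box, an equivalent MILP can be constructed in polynomial time.*

*(b) Otherwise, some instances have no equivalent rational MILP of any size. Unless $\mathrm{NP}=\exists\mathbb R$, the threshold problem does not even reduce in polynomial time to MILP feasibility.*

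*Proof.* Combine Theorems 4.2 and 5.7, and use that MILP feasibility is in NP. □

# 6 Conclusion and outlook

The single-level reformulation of UHP needs neither a binary underlying problem nor budgeted uncertainty. Whether it can be made linear depends on the hedging set and the query outcomes. For boxes and proportional piecewise linear outcomes, continuous queries admit an exact MILP of polynomial size. For linear instances, a bounded coupling number keeps the threshold problem in NP, while large couplings lead to $\exists\mathbb R$-completeness.

The choice of hedging set thus matters more than it may appear. Requiring the hedging point to be consistent with the budget after the query is made gives the MILP of Corollary 4.4. Requiring it to lie in the budgeted set itself gives an $\exists\mathbb R$-complete problem.

Several questions remain open. We have not classified families whose coupling number is unbounded but grows more slowly than every power of the dimension. For non-proportional outcomes on a box, we have shown only that irrational values occur. Smooth outcomes such as $x_e/(x_e+1)$ are covered by Theorem 3.2 but not by Theorem 4.2. Finally, the general MILP uses large constants, and we have not tested its computational performance.
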